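# ON THE NUMBER OF CURVES IN A BAND: CENTERPOINT THEOREMS UNDER CROSSING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The band depth of order $j$ of a curve is the probability that it stays between the pointwise minimum and maximum of $j$ random curves. We determine how large $j$ must be for some continuous curve to be deep, when the only information on the distribution is how often two independent curves cross. If the mean number of crossings is $\kappa<\infty$, the maximal depth of order three is at least $\exp\{-C(1+\kappa)\}$, whereas the depth of order two can vanish identically even for straight lines. Suppose instead that a pair crosses at most $k$ times with probability at least $\theta$. The least order giving a positive distribution-free bound for every $k$ is then three for $\theta=1$, four for $2/3<\theta<1$ and six for $1/2<\theta\le 2/3$. No order gives such a bound for $\theta\le1/2$. The exponential rates are optimal for each fixed order. We also study the band median, defined by maximization over all continuous curves. Among distributions with at most $\kappa$ crossings on average, its worst-case breakdown point is $\exp\{-\Theta(\kappa)\}$ for each fixed order at least three, and $\Theta(1/\log\kappa)$ for the best order.

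KEY WORDS: Band Depth; Breakdown Point; Centerpoint Theorem; Functional Data.

## 1. INTRODUCTION

A depth function defines a useful median only if some point is deep. For the classical multivariate depths this holds for every distribution. The centerpoint theorem (Rado, 1946) gives a point of $\mathbb R^d$ with halfspace depth at least $1/(d+1)$. The first selection lemma (Bárány, 1982; Boros and Füredi, 1984) gives a point whose simplicial depth is bounded below in terms of $d$. Such bounds underlie the robustness of the corresponding medians (Donoho and Gasko, 1992; Chen, 1995). They tend to zero with the dimension, so they give no information about curves.

López-Pintado and Romo (2006, 2009) introduced a depth for curves that replaces simplices by the bands enclosed by up to $J$ graphs. They proposed it as a source of robust medians and trimmed means, and their simulations led them to work with $J=3$. This raises three questions. Must a deep curve exist? How many curves should a band have? How much contamination can the median tolerate?

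Some hypothesis is needed. Chakraborty and Chaudhuri (2014) showed that band depth degenerates for Brownian motion and related processes. Further difficulties with functional depths were found by Kuelbs and Zinn (2013) and Gijbels and Nagy (2015).

The positive results closest to ours come from discrete geometry. For curves in a linear space of dimension $r$, Bárány's theorem applies to bands of $r+1$ curves, because a band contains the convex hull of its generators. For $n$ points in $\mathbb R^d$, Ashok, Rajgopal and Govindarajan (2014) found a point in at least $n^2/2^{2^d-1}$ of the boxes spanned by pairs. These boxes are the finite-dimensional bands of order two. The same-type lemma (Bárány and Valtr, 1998) and its semialgebraic extension (Fox *et al.*, 2012) give large homogeneous subfamilies for objects of bounded algebraic complexity. Without algebraic structure, Fox, Pach and Suk (2023) treated curves that meet at most once. They proved that many disjoint pairs force two large, mutually disjoint subfamilies. We know of no earlier distribution-free bound for band depth under a general restriction on crossings.

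This paper shows that the number of crossings plays the role that dimension plays for multivariate data. A bound on its mean gives a centerpoint theorem for bands of three curves, and two curves are not enough. A bound on its quantile of level $\theta$ gives a centerpoint theorem exactly when $\theta>1/2$, and we find the least possible order for every $\theta$. We assume no symmetry, densities or modulus of continuity. Throughout, the deep curve may be any continuous function and need not be an observation.

Section 2 sets out the notation. Section 3 gives bounds for random vectors that do not depend on the dimension. Section 4 transfers them to curves and establishes their optimality. Section 5 treats the breakdown point, and Section 6 concludes. All proofs are deferred to the Appendix.

## 2. BANDS AND CROSSINGS

Let $I=[0,1]$, let $P$ be a Borel probability on $C(I)$, and let $X,X',X_1,X_2,\dots$ be independent with law $P$. The population band depths of López-Pintado and Romo (2006) are

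$$S^{(j)}(x;P)=\Pr\Big\{\min_{r\le j}X_r(t)\le x(t)\le\max_{r\le j}X_r(t)\ \text{ for all }t\in I\Big\},\qquad S_J=\sum_{j=2}^JS^{(j)}.$$

We study the *maximal depth*

$$D_j(P)=\sup_{x\in C(I)}S^{(j)}(x;P).$$

Since $S^{(j)}$ is nondecreasing in $j$, we have $D_J\le\sup_xS_J(x)\le JD_J$.

**Definition 1.** The *crossing number* $N(x,y)$ is the supremum of the integers $k\ge0$ for which there are $t_0<\dots<t_k$ with $(x-y)(t_{i-1})\,(x-y)(t_i)<0$ for $i=1,\dots,k$. We write

$$\kappa(P)=E\,N(X,X'),\qquad \mathcal P(\theta,k)=\big\{P:\Pr\{N(X,X')\le k\}\ge\theta\big\}.$$

Contacts without a change of sign are not counted. The same definitions apply to vectors in $\mathbb R^d$, regarded as functions on $[d]=\{1,\dots,d\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The constant $C_\theta$ depends only on $\theta$.

Two distributions serve as benchmarks. Let $P^{\rm lin}$ be the law of the line $X(t)=(1-t)U-tU^2$, with $U$ uniform on $[0,1]$. Let $P^d$ be the law of the piecewise linear curve with independent uniform $[0,1]$ values at $d$ equally spaced nodes. For $d=1$ this curve is constant.

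**Proposition 1.**

*(i)* Under $P^{\rm lin}$, $N(X,X')=1$ almost surely, and $D_2=0$.

*(ii)* Under $P^d$, $N(X,X')\le d-1$, $\kappa=(d-1)/2$, and $D_j\le(1-2^{1-j})^d$ for every $j\ge2$.

In a sample from $P^{\rm lin}$, the line with parameter $U$ is strictly above all the others at $t=1/(1+2U)$. Thus no observation lies in a band formed by other observations, whatever the order. This is why a centerpoint theorem must allow curves outside the sample.

## 3. FINITE-DIMENSIONAL VERSION

The first bound uses the mean number of crossings.

**Theorem 1.** For every $d$, every distribution $P$ on $\mathbb R^d$ and every $j\ge3$,

$$D_j(P)\ge\exp\big\{-Cj\,2^{-j}\big(1+j^2\kappa(P)\big)\big\}.\tag{1}$$

The proof selects a path inside the random band and shows that this path has small entropy. Some fixed path is therefore selected with large probability. At rank resolution $\delta$, the plane is divided into about $\kappa\delta^{-2}$ cells, and a cell needs further description only if all $j$ curves meet it. This happens with probability about $\delta^j$. The costs are summable over dyadic $\delta$ when $j\ge3$.

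The second bound allows a fixed proportion of the pairs to cross arbitrarily often.

**Theorem 2.** Let $P$ be a distribution on $\mathbb R^d$ with $\Pr\{N(X,X')\le k\}\ge\theta$.

*(i)* If $\theta>2/3$, then $D_4(P)\ge\exp\{-C_\theta(k+1)\}$.

*(ii)* If $\theta>1/2$, then $D_6(P)\ge\exp\{-C_\theta(k+1)\}$.

Under this hypothesis the ranks may oscillate without control, and a different construction is needed. We divide time into windows in each of which some three curves keep their order. The deep path is spliced together from independent copies of the middle curves.

## 4. CENTERPOINT THEOREMS FOR THE FUNCTIONAL BAND DEPTH

Proposition 3 of López-Pintado and Romo (2006) recovers the depth of a fixed curve from finite grids. The same is true of the maximal depth.

**Proposition 2.** Let $G_1\subset G_2\subset\cdots$ be finite sets with dense union in $I$, and let $P_{G_m}$ be the law of the restriction of $X$ to $G_m$. Then $D_j(P_{G_m})$ decreases to $D_j(P)$, for every $P$ and every $j\ge2$.

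**Theorem 3.** Inequality (1) holds for every $j\ge3$ and every distribution on $C(I)$ with $\kappa(P)<\infty$. Moreover, for $j\ge3$ and $\kappa\ge1$,

$$\exp\{-Cj^3\,2^{-j}\kappa\}\le\inf_{\kappa(P)\le\kappa}D_j(P)\le\exp\{-4\cdot2^{-j}\kappa\}.\tag{2}$$

As $\kappa\to\infty$, the infimum in (2) tends to zero if $j-\log_2\kappa\to-\infty$. It tends to one if $j-\log_2\kappa-3\log_2\log\kappa\to\infty$.

The theorem also applies to finite data sets. Indices drawn with replacement can be completed to a uniformly chosen $j$-subset, so the sample band depth is at least the depth under the empirical distribution. Hence, for any $n\ge3$ continuous curves with at most $\kappa n^2/2$ crossings in total, some curve lies in at least $e^{-C(1+\kappa)}\binom n3$ of their bands of order three.

**Definition 2.** An order $j\ge2$ is *sufficient at level* $\theta\in(0,1]$ if $\inf_{P\in\mathcal P(\theta,k)}D_j(P)>0$ for every integer $k\ge0$.

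**Theorem 4.** An order $j$ is sufficient at level $\theta$ if and only if $j\ge j^*(\theta)$, where

$$j^*(\theta)=\begin{cases}3,&\theta=1,\\ 4,&2/3<\theta<1,\\ 6,&1/2<\theta\le2/3,\\ \infty,&0<\theta\le1/2.\end{cases}$$

When $j$ is sufficient,

$$\exp\{-C_\theta(k+1)\}\le\inf_{P\in\mathcal P(\theta,k)}D_j(P)\le(1-2^{1-j})^{k+1}.\tag{3}$$

In particular, if two independent curves cross finitely often with probability greater than $1/2$, then $S^{(6)}$ is not identically zero. If that probability exceeds $2/3$, the same holds for $S^{(4)}$.

The values $1/2$ and $2/3$ come from Turán's theorem. They are the edge densities above which a large graph must contain a triangle and a complete graph on four vertices, respectively.

## 5. ROBUSTNESS OF THE BAND MEDIAN

A band median is a maximizer of $S_J$ over $C(I)$. Since the supremum need not be attained, we use a definition of breakdown that also covers maximizing sequences. Put $P_{\varepsilon,Q}=(1-\varepsilon)P+\varepsilon Q$.

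**Definition 3.** The band median *resists* $\varepsilon$ at $P$ if there is $b<\infty$ such that, for every distribution $Q$ on $C(I)$,

$$\sup_{\|x\|_\infty>b}S_J(x;P_{\varepsilon,Q})<\sup_xS_J(x;P_{\varepsilon,Q}).$$

The *breakdown point* $\varepsilon_J^*(P)$ is the infimum of the $\varepsilon\in(0,1]$ that are not resisted.

**Proposition 3.** For every $P$ and every $J\ge2$,

$$D_J(P)/J^2\le\varepsilon_J^*(P)\le\big(JD_J(P)\big)^{1/2}.$$

Thus the breakdown point is bounded away from zero on each class $\mathcal P(\theta,k)$, $k\ge0$, if and only if $J\ge j^*(\theta)$. Under a bound on the mean, we can also optimize over $J$. Let

$$\beta_J(\kappa)=\inf\{\varepsilon^*_J(P):\kappa(P)\le\kappa\}.$$

**Theorem 5.** Let $\kappa\ge2$.

*(i)* $\beta_2(\kappa)=0$. For $J\ge3$,

$$J^{-2}\exp\{-CJ^3\,2^{-J}\kappa\}\le\beta_J(\kappa)\le J^{1/2}\exp\{-2^{1-J}\kappa\}.$$

*(ii)* If $J\ge C\log\kappa$, then $\beta_J(\kappa)\ge c/\log\kappa$.

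*(iii)* For every $J\ge2$, $\beta_J(\kappa)\le C/\log\kappa$.

## 6. CONCLUSIONS

A bound on the mean number of crossings guarantees a deep curve and a positive breakdown point, and three is the least order for which it does so. This gives a theoretical basis for the customary choice $J=3$, and it also shows the limits of that choice. If a fixed small proportion of pairs may cross arbitrarily often, four curves are needed. If $\kappa$ is large, raising $J$ to a multiple of $\log\kappa$ improves the guaranteed breakdown point from exponentially small to order $1/\log\kappa$, and no choice of $J$ achieves a better order.

The exponents in (2) differ by a factor of order $j^3$, and we have not determined the exact polynomial factor. The results give no lower bound when pairs cross infinitely often with probability at least $1/2$, although they apply to every finite discretization of such a process.

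## APPENDIX: PROOFS

We begin with three lemmas. The *step* $i$ of $[d]$ is the pair $\{i,i+1\}$.

The first lemma removes ties without creating crossings. Given a random vector $X$, let $Z=(X,W)$, where $W$ is independent of $X$ and uniform on $[0,1]$. Let $\prec_i$ be the lexicographic order on

$$\big(X(i),X(i-1),\dots,X(1),X(i+1),\dots,X(d),W\big).$$

Two independent copies $Z,Z'$ *switch* at step $i$ if $\prec_i$ and $\prec_{i+1}$ order them differently. Define the *rank* $R(i)=\Pr\{Z'\prec_iZ\mid Z\}$, and let $F_i$ be the distribution function of $X(i)$.

**Lemma 1.** The number of switches of $Z,Z'$ is almost surely $N(X,X')$. Each $R(i)$ is uniform on $[0,1]$, and

$$F_i(X(i)-)\le R(i)\le F_i(X(i)),\qquad\sum_{i<d}E|R(i+1)-R(i)|\le\kappa(P).$$

*Proof.* The order at $i$ is given by the last nonzero coordinate of $X-X'$ at or before $i$. If there is none, it is given by the first nonzero coordinate after $i$, or by $W-W'$ when $X=X'$. This proves the first claim.

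The moment $E\,R(i)^m$ is the probability that a specified one of $m+1$ independent copies is the largest. It therefore equals $1/(m+1)$, so $R(i)$ is uniform. The bounds involving $F_i$ are immediate. Finally, $|R(i+1)-R(i)|$ is at most the conditional probability, given $Z$, of a switch at step $i$. ∎

**Lemma 2.** Give the steps of $[d]$ nonnegative weights with sum $w$, and let $\delta>0$. Any partition of $[d]$ into intervals can be refined, with at most $w/\delta$ new cuts, so that the steps inside each interval have total weight at most $\delta$.

*Proof.* Scan each interval from the left. Cut at a step whenever including it would raise the accumulated weight above $\delta$, and then restart the count. The cuts correspond to disjoint sets of steps, each of weight greater than $\delta$. ∎

**Lemma 3.** Let $\sigma=(\sigma_v)$ be a countable family of random symbols, each taking at most $m$ values. Suppose that $\sigma_v$ differs from a fixed default value with probability at most $\pi_v\le1$, and that

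$$H=\sum_v\pi_v\log(em/\pi_v)<\infty.$$

Then almost surely only finitely many symbols differ from their defaults. If $\mathcal E$ is an event determined by $\sigma$ with probability $q>0$, then $\mathcal E$ contains an event $\{\sigma=s\}$ of probability at least $e^{-H/q}$.

*Proof.* The first claim follows from the Borel–Cantelli lemma, so $\sigma$ is a discrete random variable. A symbol that differs from its default with probability $\pi$ has Shannon entropy at most $\pi\log(em/\pi)$, which is increasing on $(0,1]$. By subadditivity, the entropy of $\sigma$ is at most $H$. If $\rho$ is the largest probability of a value of $\sigma$ on $\mathcal E$, those values contribute at least $q\log(1/\rho)$ to the entropy. ∎

**Proof of Theorem 1:** The nested cells below are a version, in rank coordinates, of the hierarchical cuttings of Chazelle (1993). Passing from a short description to a large set of inputs is a familiar device in communication complexity.

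*Step 1: the cells.* For each dyadic interval $\Delta\subset[0,1]$ we construct a partition $\mathcal T_\Delta$ of $[d]$ into intervals. For $\Delta=[0,1]$ take the trivial partition.

In generation $l\ge1$, put $\delta=2^{-l}$ and $\gamma=\delta/(3j)$. For $\Delta=[a,a+\delta]$, let $\phi_\Delta$ be the nearest-point map onto $[a-\gamma,a+\delta+\gamma]$. Give step $i$ the weight

$$w_i(\Delta)=E\,\big|\phi_\Delta(R(i+1))-\phi_\Delta(R(i))\big|.$$

The enlarged intervals of one generation cover each point at most twice. Hence $\sum_\Delta\sum_iw_i(\Delta)\le2\kappa$ by Lemma 1, where $\kappa=\kappa(P)$. Obtain $\mathcal T_\Delta$ from the partition of the parent of $\Delta$ by applying Lemma 2 with threshold $\gamma^2$.

A *cell* is a product $T\times\Delta$ with $T\in\mathcal T_\Delta$. Its *children* are the cells of the next generation that it contains. The number $n_l$ of cells in generation $l$ satisfies $n_0=1$ and $n_l\le2n_{l-1}+18j^2\kappa4^l$. By induction,

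$$n_l\le2^l+36j^2\kappa4^l.\tag{4}$$

Say that $R$ is *above* the cell $T\times[a,a+\delta]$ if $R(i)>a+\delta$ for all $i\in T$, and *below* it if $R(i)<a$ for all $i\in T$. Otherwise $R$ *meets* the cell.

If $R$ meets the cell, then either $R(\min T)\in[a-\gamma,a+\delta+\gamma]$, or $\phi_\Delta(R)$ has variation at least $\gamma$ on $T$. By uniformity and Markov's inequality, this has probability at most

$$\delta+2\gamma+\gamma=\delta(1+1/j).$$

Take independent copies $Z_1,\dots,Z_j$, with ranks $R_1,\dots,R_j$. Call a cell *blocked* if all $j$ ranks meet it. A cell of generation $l$ is blocked with probability at most $e2^{-jl}$.

*Step 2: the description.* Examine all cells of generation one and, recursively, all children of examined blocked cells. Give each cell of positive generation one of four symbols:

- $0$ if it is not examined;
- $*$ if it is examined and blocked;
- $\uparrow$ if it is examined and some $R_r$ is above it;
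- $\downarrow$ otherwise, in which case some $R_r$ is below it.

In generation one, take $\uparrow$ as the default for $\Delta=[0,1/2]$ and $\downarrow$ as the default for $\Delta=[1/2,1]$. Such a cell has its default symbol unless it is blocked. In later generations take $0$ as the default. Such a cell has its default symbol unless its parent is blocked.

Lemma 3 therefore applies with $\pi_l=e2^{-j\max(1,l-1)}$ in generation $l$. We have $\log(4e/\pi_l)\le2jl$. Using $j\ge3$ and (4),

$$H\le2ej2^{-j}\Big(n_1+\sum_{l\ge2}l\,8^{-(l-2)}n_l\Big)\le Cj2^{-j}(1+j^2\kappa).$$

Fix a value $s$ of the family of symbols that has probability at least $e^{-H}$. It involves only finitely many examined cells.

*Step 3: the deep vector.* Fix $i\in[d]$. Under $s$, consider the examined unblocked cells $T\times\Delta$ with $i\in T$. Their intervals $\Delta$ tile $[0,1]$. The lowest has symbol $\uparrow$ and the highest has symbol $\downarrow$. Some cell marked $\uparrow$ is therefore immediately below one marked $\downarrow$. Let $u_i\in(0,1)$ be the common endpoint of the lowest such pair. It depends only on $s$.

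On the event $\{\sigma=s\}$, some $R_r(i)$ exceeds $u_i$ and some $R_{r'}(i)$ is less than $u_i$. Put $x(i)=\inf\{y:F_i(y)\ge u_i\}$. Lemma 1 gives $X_{r'}(i)\le x(i)\le X_r(i)$. This holds for all $i$ on the same event, so $S^{(j)}(x;P)\ge e^{-H}$. ∎

**Proof of Theorem 2:** Call a pair of curves *light* if it has at most $k$ crossings. Take independent copies $Z_1,\dots,Z_j$. In case *(i)*, let $j=4$ and let $\mathcal E$ be the event that all six pairs are light. In case *(ii)*, let $j=6$ and let $\mathcal E$ be the event that all pairs within $\{1,2,3\}$ and within $\{4,5,6\}$ are light.

*Step 1: $\Pr(\mathcal E)\ge q_\theta>0$.* Put $h=4$ in case *(i)* and $h=3$ in case *(ii)*. Choose $\theta'$ with $1-1/(h-1)<\theta'<\theta$. By the theorem of Turán (1941), a graph on $n$ vertices with more than $(1-1/(h-1))n^2/2$ edges contains a complete graph on $h$ vertices. Fix $n$ so large that this number is at most $\theta'\binom n2$.

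Among $n$ independent curves, the proportion of light pairs exceeds $\theta'$ with probability at least $\theta-\theta'$. By a union bound, $h$ specified curves are pairwise light with probability at least $(\theta-\theta')/\binom nh$. This proves the claim in case *(i)*. In case *(ii)*, square this bound.

*Step 2: the windows.* Give step $i$ the weight

$$\Pr\{Z,Z'\text{ form a light pair and switch at step }i\}.$$

The weights sum to at most $k$. Starting from $\mathcal W_0=\{[d]\}$, Lemma 2 gives nested partitions $\mathcal W_l$ into intervals, called *windows*, with $|\mathcal W_l|\le1+k2^{l+1}$. For $l\ge1$, the steps inside each window have weight at most $\delta=2^{-l}$.

Call a window *resolved* if some three of $Z_1,\dots,Z_j$ have no switches among themselves inside it. We claim that, for each window in $\mathcal W_l$,

$$\Pr\{\mathcal E\text{ holds and the window is unresolved}\}\le9\delta^{3/2}.\tag{5}$$

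This is trivial for $l=0$. For $l\ge1$, let $g_{rs}$ indicate that $Z_r,Z_s$ form a light pair that switches inside the window. Then $Eg_{rs}\le\delta$.

In case *(ii)*, each of the two independent triples must contain such a pair. This has probability at most $(3\delta)^2$.

In case *(i)*, the graph $\{rs:g_{rs}=1\}$ on four vertices must have an edge in every triple. No single vertex then belongs to all its edges, so it contains two disjoint edges or a triangle. Independence and the Cauchy–Schwarz inequality give

$$E\,g_{12}g_{34}\le\delta^2,\qquad E\,g_{12}g_{13}g_{23}\le(Eg_{12}^2)^{3/2}\le\delta^{3/2}.$$

The total is at most $3\delta^2+4\delta^{3/2}$, which proves (5).

*Step 3: the description.* On $\mathcal E$, examine the window $[d]$ and, recursively, the children of examined unresolved windows. Off $\mathcal E$, examine nothing. An unexamined window receives the default symbol $0$, and an examined unresolved window receives $*$. An examined resolved window receives the first triple $(r_1,r_2,r_3)$ such that $Z_{r_1}\prec_iZ_{r_2}\prec_iZ_{r_3}$ throughout the window.

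There are at most $122$ symbols. By (5), Lemma 3 applies with $\pi_l=\min\{1,9\cdot2^{-3(l-1)/2}\}$, and

$$H\le C\sum_{l\ge0}(1+k2^{l+1})(l+1)2^{-3l/2}\le C(k+1).$$

The symbol of $[d]$ determines whether $\mathcal E$ holds. Hence there is an event $F=\{\sigma=s\}\subset\mathcal E$ with probability

$$\rho\ge\exp\{-C(k+1)/q_\theta\}.$$

The value $s$ specifies a partition of $[d]$ into windows and a triple for each window. On $F$, we have $X_{r_1}\le X_{r_2}\le X_{r_3}$ throughout the window.

*Step 4: splicing.* Take further independent copies $Z_1',\dots,Z_j'$, and write $Z_r'=(Y_r,W_r')$. Define a vector $x_Y$ by setting it equal to $Y_{r_2}$ on each window with triple $(r_1,r_2,r_3)$.

Let $\mathbf Z^{(r)}$ be $(Z_1,\dots,Z_j)$ with $Z_r$ replaced by $Z_r'$. If $\mathbf Z^{(r)}\in F$ for every $r$, then $X_{r_1}\le Y_{r_2}\le X_{r_3}$ on each window. In that case $x_Y$ lies in the band of $X_1,\dots,X_j$.

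Put $f_r=\Pr(F\mid Z_{r'},\ r'\ne r)$. Given $Z_1,\dots,Z_j$, the events $\{\mathbf Z^{(r)}\in F\}$ are independent with probabilities $f_r$. Also,

$$\Pr\big(F\cap\{f_r<\rho/(2j)\}\big)=E\big[f_r\,1\{f_r<\rho/(2j)\}\big]\le\rho/(2j).$$

So all the $f_r$ are at least $\rho/(2j)$ with probability at least $\rho/2$. Therefore

$$D_j(P)\ge E\,S^{(j)}(x_Y;P)\ge E\prod_{r=1}^jf_r\ge\frac\rho2\Big(\frac\rho{2j}\Big)^j\ge e^{-C_\theta(k+1)}.\qquad∎$$

**Proof of Proposition 1:** *(i)* We have

$$X(t)-X'(t)=(U-U')\{1-t(1+U+U')\}.$$

Almost surely this changes sign exactly once, at $\tau=1/(1+U+U')\in(0,1)$.

Fix $x$. If $x$ lies in the band, then $X'-x$ is nonnegative on one side of $\tau$ and nonpositive on the other. The marginals of $X'$ are continuous, so almost surely $X'-x$ vanishes at no rational point. Given $X'$, at most one point of $(0,1)$ then has the stated property. The conditional law of $\tau$ has no atoms, so $S^{(2)}(x)=0$.

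*(ii)* Two curves cross at most once between consecutive nodes, and they do so with probability $1/2$. Let $u_i$ be the value of $x$ at node $i$, truncated to $[0,1]$. Independence gives

$$S^{(j)}(x;P^d)\le\prod_{i=1}^d\{1-u_i^j-(1-u_i)^j\}\le(1-2^{1-j})^d.\tag{6}$$

This completes the proof. ∎

**Proof of Proposition 2:** The sequence decreases to a limit $D\ge D_j(P)$. We may assume $D>0$. Take $0<\eta<D/(j+1)$ and a compact set $K\subset C(I)$ with $P(K)\ge1-\eta$.

Choose a vector $y_m$ on $G_m$ with depth at least $D-\eta$. Let $A_m$ be the set of tuples in $K^j$ whose band contains $y_m$ on $G_m$. Its probability is at least $D-(j+1)\eta>0$. Define

$$x_m(t)=\sup_{(z_1,\dots,z_j)\in A_m}\ \min_{r\le j}z_r(t),\qquad t\in I.$$

These functions share the uniform bound and modulus of continuity of $K$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $x\in C(I)$.

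For every tuple in $A_m$,

$$\min_rz_r\le x_m\le y_m\le\max_rz_r\quad\text{on }G_m.$$

If a tuple belongs to infinitely many $A_m$ along the subsequence, its band therefore contains $x$ on a dense set, and hence on $I$. The set of such tuples has probability at least $D-(j+1)\eta$. Let $\eta\to0$. ∎

**Proof of Theorem 3:** Restriction to a grid does not increase crossing numbers. Theorem 1 and Proposition 2 thus give (1), and with it the lower bound in (2). For the upper bound, apply Proposition 1 *(ii)* with $d=\lfloor2\kappa\rfloor+1\ge2\kappa$. ∎

**Proof of Theorem 4:** Sufficiency and the lower bound in (3) follow from Theorem 3 when $\theta=1$, and from Theorem 2 and Proposition 2 otherwise. The upper bound follows by taking $P^{k+1}$. Proposition 1 *(i)* shows that order two is never sufficient.

The classes $\mathcal P(\theta,k)$ grow as $\theta$ decreases, and $D_j$ is nondecreasing in $j$. It is therefore enough to show that $j$ is not sufficient at level $1-1/M$ in each of the cases

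$$M=2,\ j\ge2;\qquad M=3,\ j=5;\qquad M\ge3,\ j=3.\tag{7}$$

One construction handles all three. It encodes a pseudorandom bipartite graph in the crossings between two groups of curves; compare the use of partial orders by Fox (2006). A third group passes through both at a random time.

*Step 1: the distribution.* Fix $\eta\in(0,1)$. Choose, in this order, an integer $L\ge1/\eta$, a prime $p$ and an integer $m$ such that

$$(1-\eta)^2\Big(\frac1M+\frac2p\Big)\le\frac1M,\qquad p^{-m/2}<p^{-j^2}\eta^2,\qquad j^2p^{-m}\le\eta.\tag{8}$$

Let $V=\mathbb F_p^m$, with the standard bilinear form. For $\alpha,\beta\in V^j$, write $\alpha\perp\beta$ if $\langle\alpha_r,\beta_s\rangle=0$ for all $r,s$.

A random curve has three independent uniform attributes: a *color* in $[M]$, a *label* $v\in V$ and a *time* $\tau\in[L]$. It is linear between finitely many nodes, which are arranged in consecutive *episodes*. There is one episode for each assignment of the roles *upper*, *lower* and *jumping* to three distinct elements of $[\max(M,3)]$. Each episode consists of $L$ consecutive *blocks*. Each block has one node for every pair $\alpha\perp\beta$.

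At node $(\alpha,\beta)$ of block $\ell$, the curve takes the following value.

| Role of its color | Value |
|---|---|
| upper | $-1$ if $v$ is an entry of $\alpha$, and $2$ otherwise |
| lower | $1$ if $v$ is an entry of $\beta$, and $-2$ otherwise |
| jumping | $3$ if $\ell<\tau$, and $-3$ otherwise |
| none | $4$ |

Let $P_0$ be this law. Let $P$ be the mixture giving mass $1-\eta$ to $P_0$ and mass $\eta$ to the constant curve $5$.

*Step 2: the crossings.* Consider two curves with different colors and nonorthogonal labels. If one is upper and the other is lower in an episode, they never take the values $-1$ and $1$ at the same node, so they do not cross there. For all other roles they cross at most once in the episode. Counting also the passages between episodes, they cross at most $k=2(M+1)^3$ times.

Two labels are orthogonal with probability at most $2/p$, and the constant curve crosses nothing. By (8), $P\in\mathcal P(1-1/M,k)$. Note that $k$ does not depend on $\eta$.

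*Step 3: a mixing property.* Any sets $\mathcal A,\mathcal B\subset V^j$ of density at least $\eta$ contain elements $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ with $\alpha\perp\beta$. This is the character sum argument known as Lindsey's lemma. Let $\alpha,\beta$ be independent and uniform, and put $\chi(a)=e^{2\pi ia/p}$. Then

$$\Pr\{\alpha\in\mathcal A,\ \beta\in\mathcal B,\ \alpha\perp\beta\}=p^{-j^2}\sum_{\Xi\in\mathbb F_p^{j\times j}}E\Big[1_{\mathcal A}(\alpha)1_{\mathcal B}(\beta)\,\chi\Big(\sum_{r,s}\Xi_{rs}\langle\alpha_r,\beta_s\rangle\Big)\Big].$$

The expectation for $\Xi=0$ is at least $\eta^2$. For $\Xi\ne0$, apply the Cauchy–Schwarz inequality in $\alpha$. The squared modulus of the expectation is at most

$$\Pr\Big\{\sum_s\Xi_{rs}(\beta_s-\beta'_s)=0\text{ for all }r\Big\}\le p^{-m},$$

where $\beta'$ is an independent copy of $\beta$. The required probability is thus at least $p^{-j^2}\eta^2-p^{-m/2}$, which is positive by (8).

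*Step 4: no curve is deep.* Fix $x\in C(I)$. Draw $j$ curves from $P_0$ and condition on their colors. In every case in (7), there is an episode in which all their colors have roles and at most one of the curves is jumping. Indeed, for $M=2$ color $3$ is absent. For $M=3$ and $j=5$ some color occurs at most once. For $j=3$ the colors are either distinct or at most two in number. We work within such an episode.

Call a node *high* if $x>0$ there, and *low* otherwise. In a given block, let $\mathcal A$ be the set of $\alpha$ that occur in no high node, and let $\mathcal B$ be the set of $\beta$ that occur in no low node. No pair in $\mathcal A\times\mathcal B$ is orthogonal. By Step 3, one of these sets has density less than $\eta$. Call the block *high* if $\mathcal A$ does, and *low* otherwise.

Consider a high block. List the labels of the upper curves, and append independent uniform labels to form a uniform $\alpha\in V^j$. With probability at least $1-\eta$, there is a high node $(\alpha,\beta)$. Choose the first one. The labels of the lower curves are independent of this choice, so they avoid the entries of $\beta$ except with probability $j^2p^{-m}\le\eta$. Thus, with probability at least $1-2\eta$, the block has a node where $x>0$ and all the upper and lower curves are negative.

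By the symmetric argument, a low block has, with probability at least $1-2\eta$, a node where $x\le0$ and all the upper and lower curves are positive.

If no curve is jumping, either kind of block shows that $x$ lies in the band with probability at most $2\eta$. Otherwise, condition also on the time $\tau$ of the jumping curve. There is at most one value of $\tau$ for which all blocks $\ell<\tau$ are high and all blocks $\ell\ge\tau$ are low. For any other value, the jumping curve equals $3$ on some low block or $-3$ on some high block. That block again bounds the probability by $2\eta$.

It follows that $D_j(P_0)\le2\eta+1/L\le3\eta$, and hence $D_j(P)\le(j+3)\eta$. Since $\eta$ is arbitrary and $k$ is fixed, $j$ is not sufficient. ∎

**Proof of Proposition 3:** Put $\eta=\Pr\{\|X\|_\infty>b\}$. A band containing a curve of norm greater than $b$ must have a generator of norm greater than $b$. Hence

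$$S^{(j)}(x;P_{\varepsilon,Q})\le j(\varepsilon+\eta)\qquad\text{if }\|x\|_\infty>b.\tag{9}$$

On the other hand,

$$\sup_xS_J(x;P_{\varepsilon,Q})\ge(1-\varepsilon)^JD_J(P)\ge D_J(P)-J\varepsilon.$$

Since $J+\sum_{j=2}^Jj\le J^2$, taking $b$ large shows that every $\varepsilon<D_J(P)/J^2$ is resisted.

For the upper bound, let $Q$ be the point mass at a curve $z$. Generate $j$ curves from $P$, and replace each by $z$ independently with probability $\varepsilon$. For $x\ne z$, let $a_j$ be the probability that some curve is replaced and the resulting band does not contain $x$. Put $b_j=(1-\varepsilon)^jS^{(j)}(x;P)$. Every band with a replaced curve contains $z$, so

$$S_J(z;P_{\varepsilon,Q})-S_J(x;P_{\varepsilon,Q})\ge\sum_{j=2}^Ja_j-\sum_{j=2}^Jb_j.\tag{10}$$

Here $a_2\ge\varepsilon^2$ and $\sum_jb_j\le JD_J(P)$. If $\varepsilon^2>JD_J(P)$, then $z$ is the unique median. As $z$ is arbitrary, $\varepsilon$ is not resisted. ∎

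**Proof of Theorem 5:** *(i)* Combine Proposition 3 with Proposition 1 *(i)* and (2).

*(ii)* By (2), there is an integer $h$ with $3\le h\le C\log\kappa$ such that $D_h(P)>1/2$ whenever $\kappa(P)\le\kappa$. Fix such a $P$ and a curve $x_0$ with $S^{(h)}(x_0;P)\ge1/2$. Let $J\ge10h$ and $\varepsilon<1/(20h)$.

For every $Q$, we have $S^{(h)}(x_0;P_{\varepsilon,Q})\ge(1-\varepsilon)^h/2\ge1/4$. Splitting the generators into independent groups of size $h$ gives

$$\sum_{j=2}^J\{1-S^{(j)}(x_0;P_{\varepsilon,Q})\}\le\sum_{j\ge0}(3/4)^{\lfloor j/h\rfloor}=4h.$$

Choose $b$ in (9) so that $\varepsilon+\eta\le1/(20h)$. For $\|x\|_\infty>b$, the corresponding sum is at least $(10h-1)/2>4h$. Thus $\varepsilon$ is resisted, and $\beta_J(\kappa)\ge1/(20h)$.

*(iii)* Take $P=P^d$ with $d=\lfloor2\kappa\rfloor+1$, and put $\lambda=\log(d/2)\ge\log\kappa$. By enlarging $C$, we may assume that $\lambda$ exceeds a large absolute constant. Let $\varepsilon=16/\lambda$, and let $z$ be any constant curve with value greater than $1$. It suffices to show that the right side of (10) is positive for every $x\ne z$.

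With $u_i$ as in (6), let $g$ be the minimum of $1/2$ and a median of the numbers $1-u_i$. At least $d/2$ indices satisfy $1-u_i\ge g$, and at least $d/2$ satisfy $\max(u_i,1-u_i)\ge1-g$.

If $2\le j\le g\lambda$, then $g^j\ge e^{-\lambda}$. The probability that all $j$ original curves exceed $x$ at some node is therefore at least $1-\exp(-e^\lambda g^j)\ge1/2$. Replacing curves by $z$ preserves this event, so

$$a_j\ge(1-e^{-\varepsilon j})/2,\qquad2\le j\le g\lambda.\tag{11}$$

By (6) and $1-g\ge e^{-2g}$,

$$b_j\le e^{-\varepsilon j}\exp(-e^{\lambda-2gj}).$$

Let $A=\sum_{j=2}^Ja_j\ge\varepsilon^2$. We split $\sum_jb_j$ into two parts and show that each is less than $A/2$. The terms with $4gj\le\lambda$ sum to at most

$$\varepsilon^{-1}\exp(-e^{\lambda/2})<\varepsilon^2/2.$$

Other terms exist only if $g>0$ and $J>\lambda/(4g)\ge g\lambda$. They sum to at most

$$2\varepsilon^{-1}e^{-4/g}=(\lambda/8)e^{-4/g}.$$

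If $g\lambda<4$, this is at most $(\lambda/8)e^{-\lambda}<\varepsilon^2/2$. If $g\lambda\ge4$, the interval $[g\lambda/2,g\lambda]\subset[2,J]$ contains at least $g\lambda/4$ integers. For each of them, (11) gives $a_j\ge(1-e^{-8g})/2\ge g/2$. Hence $A\ge g^2\lambda/8$, whereas

$$(\lambda/8)e^{-4/g}\le g^2\lambda/64<A/2.$$

Thus $z$ is the unique median, and $\beta_J(\kappa)\le16/\lambda$. ∎
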